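# Context-dependent self-exciting point processes with random weights: lower bounds, exact exponents, and a phase transition

Claude

*Autonomous unpublished manuscript*

## Abstract

In a context-dependent point process, the category of an event at one node shifts the categories of later events at other nodes. Zheng, Raskutti, Willett and Mark showed that a group lasso learns such a network on $M$ nodes from $T$ time steps with squared error of order $\log M/T$ per edge. Their constant depends on the total influence that a node receives. We ask whether this dependence can be removed for typical networks. We draw the weights independently from $U[-2,2]$, as in their simulations, on acyclic graphs whose in-degree is $T^{o(1)}$ and large compared with $\log T$. In the logistic-normal model, the best possible error per edge is then $T^{-\min(\beta,1)+o(1)}$ for an explicit $\beta$. With two categories, the exponent $1$ is attainable if and only if the event probability is at most $3/4$. The group lasso has error $T^{-\min(\beta/2,1)+o(1)}$, whereas a standardized variant attains the optimal exponent. The lower bound also covers the multinomial model, where it caps the exponent at about $0.56$ for two categories and $0.27$ for Bernoulli autoregression.

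## 1 Introduction

Posts on social media, news articles and equipment failures all come with a description of their content, and the effect of one event on later events can depend on that content. Zheng et al. (2020, 2021) studied two autoregressive models for such data. In the *multinomial* model an event has one of $K$ categories. In the *logistic-normal* model a node has an event with probability $q$, and the event is a mixture of the categories. For a network $A$ with $s$ edges, they bound the error of a group lasso by

$$\|\widehat A-A\|_F^2\le C\,\frac{s\log M}{T}.\tag{1}$$

The constant $C$ depends on $R_{\max}$, the largest total absolute influence on a node.

The quantity $R_{\max}$ describes what happens when all parents of a node push in the same direction. If a node has $\rho$ parents with centered random weights, then $R_{\max}$ has order $\rho$, but the input to the node typically has order $\sqrt\rho$ and keeps changing. One might therefore hope that (1) holds for typical networks with a constant polynomial in $\rho$.

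This paper determines when the rate $1/T$ survives for such networks, and what replaces it otherwise. For the logistic-normal model with two categories, define $r_*\in(0,1)$ and $\beta$ by

$$r_*=q\Big(\frac12+\frac{\arcsin r_*}{\pi}\Big),\qquad \beta=\frac{1-r_*}{r_*}.\tag{2}$$

There are two regimes.

1. **Event probability $q\le3/4$.** The optimal error per edge is $T^{-1+o(1)}$, although $R_{\max}\to\infty$.
2. **Event probability $q>3/4$.** The optimal error per edge is $T^{-\beta+o(1)}$ with $\beta<1$, even if the graph is known.

Thus more frequent events can make a network polynomially harder to learn. They make the input to each node more stable over time. A polynomially small fraction of the nodes then almost never use some category, and the influence of those nodes in that category cannot be measured.

**High-dimensional setting.** We take $M\ge T$, with $M$ polynomial in $T$, and $\log T\ll\rho=T^{o(1)}$. The graph is acyclic. Assumption 1 gives the precise conditions.

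### 1.1 Contributions

- We show that random weights produce a power law of rarely used categories. Its exponent does not depend on the graph, the intercepts or the noise covariance (Theorem 1).
- For both models and every $K$, we prove a lower bound for all estimators. It holds with probability tending to one over the network and the data (Theorem 2).
- For the logistic-normal model, we match this bound by thresholding the solution of a convex program that does not know the graph (Theorem 3).
- We find the exact exponent of the group lasso of Zheng et al. in that model. It is suboptimal whenever $\beta<2$ (Theorem 4). For their simulation parameters $K=2$ and $q=0.8$, its exponent is about $0.41$ and the optimal one is about $0.83$.
- We show that $\log T$ is the scale of degrees at which these effects begin (Proposition 1).

### 1.2 Related Work

Bounds of the form (1) for event data were proved by Hall et al. (2016), Mark et al. (2019), Pandit et al. (2019) and Zheng et al. (2020, 2021). They rely on bounded total influence or on a contraction condition. The multinomial model is due to Tank et al. (2017).

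On the side of lower bounds, Linkerhägner et al. (2026) show that observation time of order $\log M$ is necessary and sufficient to recover sparse, weakly coupled Hawkes networks. Santhanam and Wainwright (2012) construct Ising models whose sample complexity is exponential in the total influence. Their hard instances are specially designed, whereas ours are typical. We know of no earlier result that identifies a slower power of $T$, or a threshold for it, for autoregressive networks with random weights. Section 2.5 credits the ideas that we borrow.

Section 2 defines the models and estimators, and Section 3 states the results. Section 4 evaluates the exponents. Section 5 proves the theorems, and the appendix proves the lemmas.

## 2 Problem Formulation and Estimators

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Limits are taken as $T\to\infty$, and "whp" means with probability tending to one. The parameters $K,q,\Sigma,\nu$ and the number $b$ below are fixed. The positive constants $c,C$ depend only on them and may change from line to line.

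The observation at node $m$ and time $t$ is $X_m^t\in\mathbb R^K$, which is zero if there is no event. The influence of node $j$ on node $m$ is a block $A_{mj}\in\mathbb R^{d\times K}$. Let $A_m=(A_{mj})_j$, let $\|A_m\|_R=\sum_j\|A_{mj}\|_F$, and let $S_m$ be the set of parents of $m$. Starting from $X^0=0$, define for $1\le t\le T$

$$Y_m^t=\nu+\sum_{j\in S_m}A_{mj}X_j^{t-1}+\epsilon_m^t\in\mathbb R^d,$$

where $\nu$ is known and the $\epsilon_m^t$ are i.i.d.

For $y\in\mathbb R^d$ we set $y_{d+1}=0$. Let $\chi(y)=e_k\in\mathbb R^K$, where $k\le d+1$ maximizes $y_k$, with the convention $e_{K+1}=0$. Sums over $t$ run from $1$ to $T-1$ unless stated otherwise.

### 2.1 Multinomial Model

Here $d=K\ge1$ and $X_m^t=\chi(Y_m^t)$. The noise is formed from $K+1$ independent standard Gumbel variables by subtracting the last from each of the others. This is the Gumbel-max form of the multinomial logistic transition law. The case $K=1$ is Bernoulli autoregression. In this model we set $q=1$.

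### 2.2 Logistic-normal Model

Here $d=K-1\ge1$ and $\epsilon_m^t\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. We set

$$Z_{mk}^t=\frac{e^{Y_{mk}^t}}{\sum_{l\le K}e^{Y_{ml}^t}},\qquad X_m^t=B_m^tZ_m^t,$$

where the $B_m^t$ are independent Bernoulli$(q)$ variables and $0<q<1$. The log-ratios $Y_m^t$ are observed whenever $B_m^t=1$. The loss for row $m$ is

$$\mathcal L_m(\Theta)=\frac12\sum_tB_m^{t+1}\Big|Y_m^{t+1}-\nu-\sum_{j=1}^M\Theta_jX_j^t\Big|^2.$$

The estimator of Zheng et al. is

$$\widehat A^\lambda_m\in\arg\min_\Theta\ \mathcal L_m(\Theta)+T\lambda\|\Theta\|_R,\tag{3}$$

with $\lambda$ a large multiple of $\sqrt{\log M/T}$.

We also study a standardized estimator. Let $\rho$ be an upper bound on the in-degree, and put

$$\tau=\rho^2\log^2T,\qquad G_{mj}=\sum_tB_m^{t+1}X_j^tX_j^{t\top},\qquad V_{mj}=G_{mj}+\tau I.$$

Define

$$\begin{aligned}
\check A_m&=\arg\min_\Theta\ \mathcal L_m(\Theta)+\frac\tau2\|\Theta\|_F^2+\sqrt\tau\sum_j\|\Theta_jV_{mj}^{1/2}\|_F,\\
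\widetilde A_{mj}&=\check A_{mj}\,\mathbf 1\{\|\check A_{mj}V_{mj}^{1/2}\|_F>\tau\}.
\end{aligned}\tag{4}$$

This estimator does not use $q$, $\Sigma$ or an ordering of the nodes.

### 2.3 Networks with Random Weights

**Assumption 1.**

1. $T\le M\le T^b$, $\rho/\log T\to\infty$ and $\rho=T^{o(1)}$.
2. The graph is deterministic and has no directed cycles or loops. Each node has either $\rho$ parents or none, in which case we call it a root. There are at most $MT^{-1+o(1)}$ roots, and the largest out-degree is $T^{o(1)}$.
3. The entries of the blocks $A_{mj}$, $j\in S_m$, are i.i.d. $U[-2,2]$ and independent of the noise.

One example lets each node $m>\rho$ listen to its $\rho$ predecessors. Another is a stack of fully connected layers of width $\rho$. Drawing the parents of each $m>\rho$ uniformly from $\{1,\dots,m-1\}$ also gives an admissible graph whp. In all cases $s=(1-o(1))M\rho=MT^{o(1)}$.

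### 2.4 Defining and Interpreting the Exponent

Let $g,g'$ be jointly Gaussian standard vectors in $\mathbb R^d$ with $\mathbb E\,gg'^\top=rI$. Define

$$v=q\,\mathbb E|\chi(g)|^2,\qquad \psi(r)=\frac{q^2}{v}\,\mathbb E\langle\chi(g),\chi(g')\rangle,\qquad 0\le r\le1.$$

**Lemma 2.1.** *The map $\psi$ is continuous and nondecreasing. It has a unique fixed point $r_*$ in $(0,1)$, with $\psi(r)>r$ on $[0,r_*)$ and $\psi(r)<r$ on $(r_*,1)$.*

The exponent in all our results is

$$\beta=(1-r_*)/r_*.$$

Informally, $r_*$ is the correlation between the inputs to a node at two different times. A fraction $r_*$ of the input variance therefore acts as a permanent bias, and the rest fluctuates. If the bias is $\sqrt{2\beta\gamma\log T}$ of its own standard deviations, the fluctuations overcome it with frequency about $T^{-\gamma}$. A fraction of about $T^{-\beta\gamma}$ of the nodes have a bias that large.

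### 2.5 Connection to Prior Work

**Connection to mean-field theory.** Correlation maps like $\psi$ are standard for random neural networks (Derrida et al., 1987; Daniely et al., 2016). The split into permanent and fluctuating input appears in van Vreeswijk and Sompolinsky (1998). Silence acts on $\psi$ as dropout does in Schoenholz et al. (2017). We need to control events of polynomially small probability over a whole trajectory of length $T\gg\rho$. For this we use a multiplicative form of the Lindeberg and interpolation arguments for smoothed maxima (Chatterjee, 2005; Chernozhukov et al., 2013).

**Connection to orthant probabilities.** For $n$ standard Gaussian variables with common correlation $r$, the probability that all are positive is $n^{-(1-r)/r+o(1)}$ (Pinasco et al., 2020, building on Steck, 1962). This is the origin of the formula for $\beta$. Hutter (2021) shows that an assumed power law of feature frequencies gives power-law learning curves. Here the dynamics generate the power law.

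**Connection to penalized regression.** The penalty in (4) is a regularized form of the standardized group lasso of Simon and Tibshirani (2012). Hansen et al. (2015) use data-dependent weights for point processes. Our restricted eigenvalue bound uses the diagonal term that dropout adds to a Gram matrix (Wager et al., 2013), and our cone arguments follow Bickel et al. (2009).

## 3 Theoretical Guarantees

Theorems 1–4 hold under Assumption 1, and probabilities are over both the weights and the data. We measure how much a node uses its categories in two ways.

- **Use of the first category:** $n_j=\sum_tX_{j1}^t$.
- **Least excited direction** (logistic-normal model): $\omega_j=\lambda_{\min}(H_j)$, where $H_j=\sum_tZ_j^tZ_j^{t\top}$.

### 3.1 Rarely Used Categories

**Theorem 1.** *Fix $\gamma\in(0,1)$ and $\delta>0$.*

*(a) In either model, let $J$ be a deterministic set of $MT^{-o(1)}$ nodes. If $M\ge T^{\beta\gamma+\delta}$, then whp*
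$$\#\{j\in J:n_j\le T^{1-\gamma}\}\ge MT^{-\beta\gamma-\delta}.$$

*(b) In the logistic-normal model, whp*
$$\#\{j:\omega_j\le T^{1-\gamma}\}\le MT^{-\min(\beta\gamma,1)+\delta}.$$

Section 5.1 gives the proof.

### 3.2 Lower Bound for Both Models

**Theorem 2.** *In either model, let $\widehat A$ be any estimator. It may depend on the graph and on $q,\Sigma,\nu$. For every $\delta>0$, whp*
$$\frac1s\|\widehat A-A\|_F^2\ge T^{-\min(\beta,1)-\delta}.$$
*If $M\ge T^\beta$, then whp some entry of $\widehat A-A$ exceeds $T^{-\delta}$ in absolute value.*

Section 5.2 gives the proof.

The theorem is consistent with (1), because $R_{\max}$ diverges here, and it limits how far (1) can be improved. If $\beta<1$, no estimator satisfies (1) with $C=e^{o(\rho)}$, even on a fixed positive fraction of these networks. To see this, let $\rho/\log T$ diverge so slowly that such a $C$ is $T^{o(1)}$.

The second statement applies for every $K$ and $q$. In this setting, estimating all entries at any polynomial rate requires $T>M^{1/\beta}$.

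### 3.3 Optimal Rate in the Logistic-normal Model

**Theorem 3.** *In the logistic-normal model, for every $\delta>0$, whp the estimator (4) has no false edges and*
$$\frac1s\|\widetilde A-A\|_F^2\le T^{-\min(\beta,1)+\delta}.$$

Section 5.3 gives the proof.

By Theorems 2 and 3, the optimal exponent is exactly $\min(\beta,1)$. By Lemma 2.1, it equals $1$ if and only if $\psi(1/2)\le1/2$.

### 3.4 Exact Rate of the Group Lasso

**Theorem 4.** *In the logistic-normal model there is a constant $C_0$ with the following property. Let $\lambda$ be any penalty, possibly chosen from the data, with $\lambda\ge C_0\sqrt{\log M/T}$ whp. For every $\delta>0$, whp*
$$\frac1s\|\widehat A^\lambda-A\|_F^2\ge T^{-\min(\beta/2,1)-\delta}.$$
*If also $\lambda\le T^{-1/2+o(1)}$ whp, then whp the left side is at most $T^{-\min(\beta/2,1)+\delta}$.*

Section 5.4 gives the proof.

The loss comes from using one penalty level in all directions. The estimator (3) shrinks away the influence of any category used polynomially fewer than $\sqrt T$ times, although far fewer uses suffice to estimate it.

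### 3.5 Small Degrees

**Proposition 1.** *Consider the logistic-normal model with $T\le M\le T^b$. Take any graph, possibly with cycles, with in-degrees at most $\rho=o(\log T)$, and any weights in $[-2,2]$. For every $\delta>0$, whp the estimator (4) has squared error at most $sT^{-1+\delta}$. So does (3) when $\lambda$ satisfies both conditions of Theorem 4.*

Section 5.5 gives the proof.

## 4 Examples

**Two categories with mixed membership.** Sheppard's formula gives $\psi(r)=q(1/2+\arcsin(r)/\pi)$, which yields (2). Since $\psi(1/2)=2q/3$, the exponent $1$ is attainable exactly when $q\le3/4$. The group lasso attains it exactly when $\psi(1/3)\le1/3$, that is, when

$$q\le\Big(\frac32+\frac3\pi\arcsin\frac13\Big)^{-1}\approx0.548.$$

**Bernoulli autoregression.** The multinomial model with $K=1$ has the same map $\psi$ with $q=1$.

**Two-dimensional inputs.** When $d=2$, the level sets of $\chi$ are wedges with angles $3\pi/4$, $3\pi/4$ and $\pi/2$. The signed angle between $g$ and $g'$ lies in $[0,\phi]$, for $\phi\le\pi$, with probability

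$$\frac1{2\pi}\Big[\phi+\frac{r\sin\phi}{\sqrt{1-r^2\cos^2\phi}}\arccos(-r\cos\phi)\Big]$$

(Goemans and Williamson, 2004). Integrating over $[0,\alpha]$ and dividing by $\pi$ gives the probability that both vectors lie in a given wedge of angle $\alpha\le\pi$:

$$\Omega(\alpha,r)=\frac{\alpha^2+\arccos^2(-r)-\arccos^2(-r\cos\alpha)}{4\pi^2}.$$

The multinomial model with $K=2$ thus has $\psi(r)=\frac83\Omega(3\pi/4,r)$. The logistic-normal model with $K=3$ has $\psi(r)=q[2\Omega(3\pi/4,r)+\Omega(\pi/2,r)]$, and its threshold is $q\approx0.925$.

The table gives rounded values.

| Model | $r_*$ | Optimal exponent | Exponent of (3) |
|---|---|---|---|
| Logistic-normal, $K=2$, $q=0.5$ | 0.30 | 1 | 1 |
| Logistic-normal, $K=2$, $q=0.75$ | 1/2 | 1 | 1/2 |
| Logistic-normal, $K=2$, $q=0.8$ | 0.55 | 0.83 | 0.41 |
| Logistic-normal, $K=2$, $q=0.9$ | 0.65 | 0.53 | 0.26 |
| Multinomial, $K=2$ | 0.64 | at most 0.56 | – |
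| Multinomial, $K=1$ | 0.79 | at most 0.27 | – |

The experiments of Zheng et al. allow cycles and hold the degree fixed as $T$ grows, so the table is not a prediction of their plots.

## 5 Proofs

We state the lemmas where they are used. Appendix A contains their proofs.

### 5.1 Proof of Theorem 1

Number the nodes so that parents precede children. Let $\mathcal G_m$ be generated by $A_j$, $(\epsilon_j^t)_t$ and $(B_j^t)_t$ for all $j\le m$. The entire trajectory of node $m$ is $\mathcal G_m$-measurable, and $A_m$ is independent of $\mathcal G_{m-1}$. Revealing one node at a time in this way is what acyclicity allows.

The *depth* of a node is the length of a shortest path to it from a root. For fixed $L$, Assumption 1 implies that at most $MT^{-1+o(1)}$ nodes have depth less than $L$.

For a non-root $m$, put

$$Q_m(t,t')=\frac1\rho\sum_{j\in S_m}\langle X_j^t,X_j^{t'}\rangle,\qquad h_m^t=\Big(\frac{4v\rho}3\Big)^{-1/2}\sum_{j\in S_m}A_{mj}X_j^t.$$

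Given $\mathcal G_{m-1}$, the vectors $h_m^t$ are centered, with cross-covariances $v^{-1}Q_m(t,t')I$.

**Lemma 5.1 (Overlaps).** *For every $\varepsilon>0$ there is an integer $L\ge1$ with the following property. Put $\mathcal T=\{L,\dots,T-2\}$. Whp, the event*
$$\mathcal O_m=\Big\{\big|v^{-1}Q_m(t,t')-r_*-(1-r_*)\mathbf 1\{t=t'\}\big|\le\varepsilon\ \text{ for all }t,t'\in\mathcal T\Big\}\in\mathcal G_{m-1}$$
*holds for every node $m$ of depth at least $L$.*

Let $\theta=\sqrt{\log T}$. For $k\le d+1$, define the margin of category $k$ and the number of times it exceeds a level:

$$\mu_k(y)=y_k-\max_{l\le d+1,\ l\ne k}y_l,\qquad N_k(h,u)=\#\{t\in\mathcal T:\mu_k(h^t)\ge u\theta\}.$$

**Lemma 5.2 (Margin counts).** *For $\gamma\in(0,1)$ and $\delta>0$, there are $\eta,\varepsilon>0$ such that, for large $T$ and every non-root $m$, on $\mathcal O_m$,*
$$\mathbb P\big(N_1(h_m,-\eta)\le T^{1-\gamma}\mid\mathcal G_{m-1}\big)\ge T^{-\beta\gamma-\delta},$$
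$$\mathbb P\big(\min_kN_k(h_m,\eta)\le T^{1-\gamma}\mid\mathcal G_{m-1}\big)\le T^{-\beta\gamma+\delta}.$$

We first convert margins into marks. We have $Y_m^{t+1}=\sqrt{4v\rho/3}\,h_m^t+\nu+\epsilon_m^{t+1}$. Whp $\max_{m,t}|\epsilon_m^t|\le C\log T$, while $\sqrt\rho\,\theta/\log T\to\infty$. So a margin of $h_m^t$ of absolute value at least $\eta\theta$ gives a margin of $Y_m^{t+1}$ with the same sign and absolute value at least $2\log T$.

In particular, $\mu_1(h_m^t)<-\eta\theta$ implies $X_{m1}^{t+1}\le1/T$. In the logistic-normal model, $\mu_k(h_m^t)\ge\eta\theta$ implies $|Z_m^{t+1}-e_k|\le1/T$. Hence whp, for all non-roots $m$,

$$n_m\le N_1(h_m,-\eta)+L+1,\qquad \omega_m\ge\min_kN_k(h_m,\eta)-2.\tag{5}$$

For (a), apply Lemma 5.2 with $\gamma'\in(\gamma,1)$ and $\delta'>0$ such that $\beta\gamma'+\delta'\le\beta\gamma+\delta/2$. Let $J'$ consist of the nodes in $J$ of depth at least $L$, so $|J'|=MT^{-o(1)}$. For $m\in J'$, the event

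$$\mathcal O_m^c\cup\{N_1(h_m,-\eta)\le T^{1-\gamma'}\}$$

belongs to $\mathcal G_m$ and has probability at least $p=T^{-\beta\gamma-\delta/2}$ given $\mathcal G_{m-1}$. The number of these events that occur therefore stochastically dominates a Binomial$(|J'|,p)$ variable. Since $|J'|p\to\infty$, whp at least $|J'|p/2\ge MT^{-\beta\gamma-\delta}$ occur. Lemma 5.1 and (5) give (a).

For (b), apply Lemma 5.2 with $\gamma'\in(0,\gamma)$ and $\delta'>0$ such that $\beta\gamma'-\delta'\ge\beta\gamma-\delta/2$. By Markov's inequality, whp at most $\frac12MT^{-\beta\gamma+\delta}$ nodes satisfy both $\mathcal O_m$ and $\min_kN_k(h_m,\eta)\le T^{1-\gamma'}$. By Lemma 5.1 and (5), whp every other node of depth at least $L$ has $\omega_m>T^{1-\gamma}$. Adding the nodes of smaller depth gives (b). ∎

### 5.2 Proof of Theorem 2

We use the following case of Theorem 1 of Abbasi-Yadkori et al. (2011).

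**Lemma 5.3 (Self-normalized bound).** *Let $x_t\in\mathbb R^K$ be predictable with $|x_t|\le1$. Let $\zeta_t$ be adapted, and conditionally centered and $\sigma$-sub-Gaussian. With probability at least $1-p$,*
$$\Big|\Big(I+\sum_tx_tx_t^\top\Big)^{-1/2}\sum_t\zeta_tx_t\Big|^2\le\sigma^2\big(K\log(1+T)+2\log(1/p)\big).$$

Each edge shares its source or its target with at most $T^{o(1)}$ other edges. A greedy choice therefore gives a deterministic set $J$ of $MT^{-o(1)}$ nodes and edges $j\to m(j)$, $j\in J$, with distinct targets. Let $a_j$ be the $(1,1)$ entry of $A_{m(j)j}$. Let $\mathcal H$ be generated by the data and all the other entries of $A$.

**Lemma 5.4 (Posterior spread).** *Given $\mathcal H$, the $a_j$ are independent and have densities. Let $p_j$ be the maximum of the conditional density of $a_j$. Whp, $p_j\le C\sqrt{(1+n_j)\log T}$ for all $j\in J$.*

The estimate $\widehat a_j$ of $a_j$ is $\mathcal H$-measurable. So, given $\mathcal H$, the events $\{|\widehat a_j-a_j|\ge1/(4p_j)\}$ are independent and have probability at least $1/2$.

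For $\gamma\in[0,1)$, the set

$$J_\gamma=\{j\in J:n_j\le T^{1-\gamma}\}$$

is also $\mathcal H$-measurable. If $|J_\gamma|\to\infty$ in probability, Hoeffding's inequality and Lemma 5.4 show that whp

$$|\widehat a_j-a_j|^2\ge\frac{c}{T^{1-\gamma}\log T}\quad\text{for at least a quarter of the }j\in J_\gamma.\tag{6}$$

Since $J_0=J$, taking $\gamma=0$ gives $\|\widehat A-A\|_F^2\ge MT^{-1-o(1)}$. This proves the first claim when $\beta\ge1$.

Now suppose $M\ge T^\beta$, which is automatic when $\beta<1$. Fix $\gamma\in(0,1)$ and apply Theorem 1(a) with $\delta=\beta(1-\gamma)/2$. Whp,

$$|J_\gamma|\ge MT^{-\beta}\,T^{\beta(1-\gamma)/2}\to\infty.$$

By (6), whp $\|\widehat A-A\|_F^2\ge MT^{-\beta-(1-\gamma)-o(1)}$, and some entry has squared error at least $T^{-(1-\gamma)-o(1)}$. Taking $\gamma$ close to $1$ proves the remaining claims. ∎

### 5.3 Proof of Theorem 3

For $\Delta=(\Delta_j)_{j\le M}$, define

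$$\mathcal E_m(\Delta)=\sum_tB_m^{t+1}\Big|\sum_j\Delta_jX_j^t\Big|^2,\qquad W_{mj}=\sum_tB_m^{t+1}\epsilon_m^{t+1}X_j^{t\top}.$$

Then

$$\mathcal L_m(A_m+\Delta)-\mathcal L_m(A_m)=\tfrac12\mathcal E_m(\Delta)-\sum_j\langle\Delta_j,W_{mj}\rangle.\tag{7}$$

**Lemma 5.5 (Deviation and restricted eigenvalue bounds).** *Consider the logistic-normal model on any network with $M\le T^b$. Whp the following hold for all $m,j,\Delta$ and all $\tau\ge1$, where $U_j=H_j+\tau I$:*

$$\|W_{mj}U_j^{-1/2}\|_F\le C\sqrt{\log T},\tag{8}$$

$$\|U_j^{-1/2}(G_{mj}-q^2H_j)U_j^{-1/2}\|\le C\sqrt{\frac{\log T}\tau},\tag{9}$$

$$\mathcal E_m(\Delta)\ge q^2(1-q)\sum_j\|\Delta_jH_j^{1/2}\|_F^2-C\sqrt{\frac{\log T}\tau}\Big(\sum_j\|\Delta_jU_j^{1/2}\|_F\Big)^2.\tag{10}$$

Work on this event with $\tau=\rho^2\log^2T$. By (9), $\frac{q^2}2U_j\preceq V_{mj}\preceq2U_j$ for large $T$. Fix $m$ and put

$$S=S_m,\qquad \Delta=\check A_m-A_m,\qquad w_j=\|\Delta_jV_{mj}^{1/2}\|_F,\qquad w(S)=\sum_{j\in S}w_j.$$

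By (8), $|\langle\Delta_j,W_{mj}\rangle|\le\frac12\sqrt\tau\,w_j$ for large $T$. Also $\tau|\langle A_{mj},\Delta_j\rangle|\le2K\sqrt\tau\,w_j$, because $\|A_{mj}\|_F\le2K$ and $V_{mj}\succeq\tau I$. Comparing the objective in (4) at $\check A_m$ and at $A_m$, and using (7), gives

$$\mathcal E_m(\Delta)+\tau\|\Delta\|_F^2\le C\sqrt\tau\,w(S)-\sqrt\tau\,w(S^c).\tag{11}$$

In particular $w(S^c)\le Cw(S)$. By (10) and the Cauchy–Schwarz inequality, the left side of (11) is at least

$$c\sum_jw_j^2-\frac{C\,w(S)^2}{\rho\sqrt{\log T}}\ge\frac{c}{2\rho}\,w(S)^2.$$

Hence $\sum_jw_j\le C\rho\sqrt\tau=C\tau/\log T\le\tau$.

Thresholding therefore removes every block outside $S$. For $j\in S$ we have $\|(\widetilde A_{mj}-A_{mj})V_{mj}^{1/2}\|_F\le2\tau$, whether or not the block is kept. It follows that

$$\|\widetilde A-A\|_F^2\le C\tau^2\sum_m\sum_{j\in S_m}\min\{1,1/\omega_j\}.\tag{12}$$

**Lemma 5.6 (Summation).** *Under Assumption 1, for $p\in\{1,2\}$ and $\delta>0$, whp*
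$$\sum_j\min\{1,T^{p-1}/\omega_j^p\}\le MT^{-\min(\beta/p,1)+\delta}.$$

Both $\tau$ and the largest out-degree are $T^{o(1)}$. So (12) and Lemma 5.6 with $p=1$ prove the theorem. ∎

### 5.4 Proof of Theorem 4

Use Lemma 5.5 with $\tau=T$, so that $U_j\preceq2TI$. Put $\Lambda=T\lambda$. By (8), we can choose $C_0\ge1$ so that $\|W_{mj}\|_F\le\Lambda/2$ for all $m,j$. Fix $m$, and let $S=S_m$ and $\Delta=\widehat A_m^\lambda-A_m$. Optimality and (7) give

$$0\le\mathcal E_m(\Delta)\le\Lambda\|\Delta\|_R+2\Lambda\big(\|A_m\|_R-\|\widehat A_m^\lambda\|_R\big)\le3\Lambda\|\Delta_S\|_R-\Lambda\|\Delta_{S^c}\|_R.\tag{13}$$

The middle expression yields $\|\widehat A_m^\lambda\|_R\le3\|A_m\|_R$, and the last yields the cone condition. Thus

$$\|\widehat A_m^\lambda\|_R\le6K\rho,\qquad\|\Delta\|_R\le8K\rho,\qquad\|\Delta\|_R\le4\|\Delta_S\|_R.\tag{14}$$

**Upper bound.** If $m$ is a root, then $\Delta=0$ by (14). Otherwise let $\omega_S=\min_{j\in S}\omega_j$. By (10), (13) and (14),

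$$(c\,\omega_S/\rho-C\Lambda)\|\Delta\|_R^2\le\mathcal E_m(\Delta)\le3\Lambda\|\Delta\|_R.$$

If $\omega_S$ exceeds a large multiple of $\rho\Lambda$, this gives $\|\Delta\|_R\le C\rho\Lambda/\omega_S$. If not, we use (14). In both cases $\|\Delta\|_R\le C\rho\min\{1,\rho\Lambda/\omega_S\}$. For $\Lambda\le T^{1/2+o(1)}$ we conclude that

$$\|\widehat A^\lambda-A\|_F^2\le T^{o(1)}\sum_m\sum_{j\in S_m}\min\{1,T/\omega_j^2\}.\tag{15}$$

Lemma 5.6 with $p=2$ gives the upper bound.

**Lower bound.** For $\beta\ge2$ the claim follows from Theorem 2. For $\beta<2$, choose $\gamma\in(1/2,1)$ and $\delta'>0$ with $\beta\gamma+\delta'<1$. Use $J_\gamma$ and $a_j$ from Section 5.2.

Let $j\in J_\gamma$ and $m=m(j)$. By (14) and $\rho\ge\log T$, whp all residuals $\epsilon_m^{t+1}-\sum_i\Delta_iX_i^t$, for all $m$ and $t$, have norm at most $C\rho$. If $\widehat A_{mj}^\lambda\ne0$, its stationarity condition is

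$$\Lambda\frac{\widehat A_{mj}^\lambda}{\|\widehat A_{mj}^\lambda\|_F}=\sum_tB_m^{t+1}\Big(\epsilon_m^{t+1}-\sum_i\Delta_iX_i^t\Big)X_j^{t\top}.$$

Taking the $(1,1)$ entry gives

$$|\widehat a_j|\le C\rho^2n_j/\Lambda\le T^{1/2-\gamma+o(1)}\le1/2.$$

The same bound is trivial if $\widehat A_{mj}^\lambda=0$.

The event $\{j\in J_\gamma\}$ belongs to $\mathcal G_{m(j)-1}$, and $a_j$ is independent of that $\sigma$-field. So the indicators $\mathbf 1\{|a_j|\ge1\}$, $j\in J_\gamma$, read in increasing order of $m(j)$, form an initial segment of a sequence of independent fair coins. By Theorem 1(a), whp this segment has length at least $MT^{-\beta\gamma-\delta'}\to\infty$. Whp at least $\frac14MT^{-\beta\gamma-\delta'}$ of the indicators equal one, and each contributes at least $1/4$ to the squared error. Taking $\gamma$ close to $1/2$ and $\delta'$ small finishes the proof. ∎

### 5.5 Proof of Proposition 1

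The proofs of (12) and (15) use only the bounds on $M$, the in-degrees and the weights. It therefore suffices to show that whp $\min_j\omega_j\ge T^{1-o(1)}$.

Fix $j$ and $k$. Consider the event that all parents of $j$ are silent at time $t-1$ and that the composition with log-ratios $\nu+\epsilon_j^t$ is within $1/(4K)$ of $e_k$. These events are independent over $t$, and each has probability at least $c(1-q)^\rho=T^{-o(1)}$. By Chernoff's bound, whp every pair $(j,k)$ has at least $N=T^{1-o(1)}$ such times.

At each such time, $\|Z_j^tZ_j^{t\top}-e_ke_k^\top\|\le1/(2K)$. Keeping exactly $N$ times for each $k$ gives $H_j\succeq NI/2$. ∎

## 6 Conclusion

For acyclic logistic-normal networks with random weights, one correlation $r_*$ determines how far the bound (1) extends beyond bounded total influence. Up to factors $T^{o(1)}$, the rate $1/T$ survives for the group lasso exactly when $r_*\le1/3$, and for the best estimator exactly when $r_*\le1/2$. Beyond these points the exponents vary continuously with the event probability.

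Three questions remain open. We expect the same exponents on sparse random graphs with cycles, but our proof uses acyclicity. For the multinomial model we have proved only the lower bound. Finally, we have not treated event probabilities that depend on the past in the logistic-normal model.

## Appendix A: Proof of Lemmas

### A.1 Proof of the Lemma in Section 2.4

**Proof of Lemma 2.1.** Expanding $\chi$ in Hermite polynomials writes $\psi$ as a power series with nonnegative, summable coefficients. So $\psi$ is continuous, nondecreasing and convex on $[0,1]$. Also $\psi(0)>0$.

Next, $\psi(r)<r$ for $r<1$ close to $1$. In the logistic-normal model this holds because $\psi(1)=q<1$. In the multinomial model, consider the event that $g_1>0>g_1'$ and all other coordinates of $g$ and $g'$ are negative. It shows that $1-\psi(r)\ge4^{1-K}\arccos(r)/(2\pi)$, which exceeds $1-r$ near $1$.

The function $\psi(r)-r$ is thus convex, positive at $0$ and negative just below $1$. The claims follow. ∎

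### A.2 Proof of Lemmas in Section 5.1

**Proof of Lemma 5.1.** Put

$$\Gamma_j(t,t')=\mathbb E\big[\langle X_j^t,X_j^{t'}\rangle\mid\mathcal G_{j-1}\big],\qquad r_m(t,t')=\frac{Q_m(t,t')}{\sqrt{Q_m(t,t)Q_m(t',t')}}.$$

All $o(1)$ terms in this proof are bounded by deterministic sequences, uniformly in nodes and times.

*(1) Concentration.* The variables $\langle X_j^t,X_j^{t'}\rangle-\Gamma_j(t,t')$ are martingale differences in $j$, bounded by $1$. Azuma's inequality and a union bound show that whp, for all non-roots $m$ and all $1\le t,t'\le T$,

$$\Big|Q_m(t,t')-\frac1\rho\sum_{j\in S_m}\Gamma_j(t,t')\Big|\le C\sqrt{\frac{\log T}\rho}=o(1).\tag{16}$$

We work on this event.

*(2) One step.* Fix $v_0>0$. If $j$ is a non-root, $t\ne t'$, and $Q_j(t,t),Q_j(t',t')\ge v_0$, then

$$\Gamma_j(t+1,t+1)=v+o(1),\qquad\Gamma_j(t+1,t'+1)=v\,\psi(r_j(t,t'))+o(1).\tag{17}$$

To prove this uniformly, it suffices by compactness to consider any sequence of parent configurations along which $Q_j(t,t)$, $Q_j(t',t')$ and $r_j(t,t')$ converge. Call the last limit $r$.

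Conditionally on the configuration, the Lindeberg central limit theorem shows that $\rho^{-1/2}(Y_j^{t+1},Y_j^{t'+1})$ converges in law to $(\alpha g,\alpha'g')$. Here $\alpha,\alpha'>0$, and $g,g'$ have correlation $r$. The limit almost surely has no ties. So the two marks, before silencing, converge in law to $(\chi(g),\chi(g'))$. The marks are bounded and the two event indicators are independent, which gives (17).

*(3) Overlaps stay away from $1$.* Let $\xi$ have the law of $X_j^t$ at a root. It is not constant, so $r_0=|\mathbb E\xi|/(\mathbb E|\xi|^2)^{1/2}<1$. Put $v_0=\frac12\min(v,\mathbb E|\xi|^2)$ and fix $\bar r\in(\max(r_0,r_*),1)$. We show by induction over non-roots $m$ that

$$Q_m(t,t)\ge v_0,\qquad 0\le r_m(t,t')\le\bar r\qquad\text{for all distinct }t,t'\in\{1,\dots,T\}.\tag{18}$$

Let $j\in S_m$ and $t<t'$. Suppose that $j$ is a root or $t=1$. Then, given $\mathcal G_{j-1}$, the vector $X_j^t$ has the law of $\xi$ and is independent of $X_j^{t'}$. Hence $\Gamma_j(t,t')\le r_0\sqrt{\Gamma_j(t,t)\Gamma_j(t',t')}$. In the remaining case, (17) and the induction hypothesis give the same inequality with $\psi(\bar r)+o(1)$ in place of $r_0$. In every case the diagonal values of $\Gamma_j$ are at least $2v_0-o(1)$.

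Average over $j$, and apply the Cauchy–Schwarz inequality and (16). This gives

$$Q_m(t,t)\ge2v_0-o(1),\qquad r_m(t,t')\le\max(r_0,\psi(\bar r))+o(1).$$

Both bounds improve on (18) by a fixed margin. So the induction closes for all large $T$, and the errors do not accumulate.

*(4) Convergence.* By (16)–(18), every node $m$ of depth at least $2$ satisfies, for distinct $t,t'\ge2$,

$$Q_m(t,t)=v+o(1),\qquad r_m(t,t')=\frac1\rho\sum_{j\in S_m}\psi\big(r_j(t-1,t'-1)\big)+o(1).$$

Write $\psi^l$ for the $l$-th iterate of $\psi$. Induction on $l$, starting from (18), shows that for fixed $l$,

$$\psi^l(0)-o(1)\le r_m(t,t')\le\psi^l(\bar r)+o(1)$$

whenever the depth of $m$ and both times exceed $l$. By Lemma 2.1, both iterates tend to $r_*$ as $l\to\infty$. Take $L=l+1$ with $l$ large. ∎

**Proof of Lemma 5.2.** Condition on $\mathcal G_{m-1}$, assume $\mathcal O_m$, and write $h=h_m$. We compare $h$ with

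$$\bar h^t=\sqrt{r_*}\,g+\sqrt{1-r_*}\,g^t,\qquad t\in\mathcal T,$$

where $g$ and the $g^t$ are independent standard Gaussian vectors in $\mathbb R^d$.

*(1) The Gaussian counts.* Fix $\gamma_1\in(0,1)$ and $\delta_1>0$. We claim that, for every sufficiently small $\eta$ and then all large $T$,

$$\mathbb P\big(N_1(\bar h,-2\eta)\le T^{1-\gamma_1}\big)\ge T^{-\beta\gamma_1-\delta_1},\tag{19}$$

$$\mathbb P\big(N_k(\bar h,2\eta)\le T^{1-\gamma_1}\big)\le T^{-\beta\gamma_1+\delta_1}\quad\text{for all }k\le d+1.\tag{20}$$

For (19), consider the event

$$\sqrt{r_*}\,g_1\le-\big(\sqrt{2\gamma_1(1-r_*)}+2\eta\big)\theta,$$

which has probability $T^{-\beta\gamma_1-O(\eta)-o(1)}$. Since $\mu_1(y)\le y_1$, on this event a time $t$ is counted only if $g_1^t\ge\sqrt{2\gamma_1}\,\theta$. That has probability at most $\frac12T^{-\gamma_1}$. By Markov's inequality, the count is at most $T^{1-\gamma_1}$ with conditional probability at least $1/2$.

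For (20), choose $\gamma_2\in(0,\gamma_1)$ with $\beta\gamma_2>\beta\gamma_1-\delta_1$. The event $|g|>\sqrt{2\beta\gamma_2}\,\theta$ has probability $T^{-\beta\gamma_2+o(1)}$. Outside it, $|\sqrt{r_*}\,g|\le\sqrt{2\gamma_2(1-r_*)}\,\theta$.

For large $T$, the set $\{\mu_k\ge2\eta\theta\}$ contains a unit ball whose center has norm at most $3\sqrt d\,\eta\theta$. Bound the Gaussian density on this ball from below. Given such a $g$, each time is then counted independently with probability at least $T^{-\gamma_2-O(\eta)-o(1)}$. For small $\eta$, the mean count exceeds $T^{1-\gamma_1}$ by a positive power of $T$. Chernoff's bound gives (20).

*(2) A multiplicative comparison.* Call a function $F$ *$D$-smooth* if, for each $i\in\{1,2,3\}$, the absolute values of all its partial derivatives of order $i$ sum to at most $D$ everywhere. For $f=e^F$, the corresponding sums are at most $C_Df$. We claim that

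$$\big|\log\mathbb Ef(\theta h)-\log\mathbb Ef(\theta\bar h)\big|\le C_D\big(\varepsilon+\theta/\sqrt\rho\big)\log T.\tag{21}$$

First replace the $dK\rho$ entries of $A_m$, one at a time, by Gaussian variables with the same mean and variance. An entry $a$ contributes $aw$ to $\theta h$, where $w$ is a fixed vector with $\|w\|_\infty\le\kappa:=C\theta/\sqrt\rho\le1$. With the other entries fixed, put $\phi(a)=f(z+aw)$, where $z$ is their contribution. Then

$$e^{-D|a|}\le\phi(a)/\phi(0)\le e^{D|a|},\qquad|\phi'''(a)|\le C_D\kappa^3\phi(a).$$

By Taylor's theorem, the uniform and Gaussian expectations of $\phi$ differ by at most $C_D\kappa^3\phi(0)$. By Jensen's inequality, both are at least $e^{-2D}\phi(0)$. So each replacement changes $\log\mathbb Ef$ by at most $C_D\kappa^3$, and the total change is at most $C_D\theta^3/\sqrt\rho$.

The resulting Gaussian vector $h'$ has covariances within $\varepsilon$ of those of $\bar h$, entry by entry. Take $h'$ and $\bar h$ independent, and put $h_x=\sqrt x\,h'+\sqrt{1-x}\,\bar h$. Gaussian integration by parts gives

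$$\Big|\frac{d}{dx}\mathbb Ef(\theta h_x)\Big|\le C_D\,\varepsilon\theta^2\,\mathbb Ef(\theta h_x).$$

Integrating the logarithmic derivative over $[0,1]$ completes the proof of (21).

*(3) Smoothing the counts.* Fix $k$, $u\in\mathbb R$ and $a\ge0$. For $z=(z^t)_{t\in\mathcal T}$ define

$$\Phi(z)=\sum_{t\in\mathcal T}\Big[1+\sum_{l\le d+1,\ l\ne k}e^{(z_l^t-z_k^t+u\theta^2)/\eta}\Big]^{-1},\qquad F(z)=-\frac{\beta+1}{\delta_1}\log\big(1+T^{-a}\Phi(z)\big).$$

The log-sum-exp function is $6$-smooth in every dimension. The function $\log(1+T^{-a}\Phi)$ is a log-sum-exp of $0$ and of negated log-sum-exps of affine functions. By the chain rule, $F$ is $D$-smooth with $D$ depending only on $\eta,\delta_1,\beta$.

At $z=\theta h$, the $t$-th summand of $\Phi$ lies in $[0,1]$. It is at least $1/(d+1)$ if $\mu_k(h^t)\ge u\theta$, and at most $1/T$ if $\mu_k(h^t)<(u-\eta)\theta$. Therefore

$$\frac{N_k(h,u)}{d+1}\le\Phi(\theta h)\le N_k(h,u-\eta)+1.$$

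It follows that, for a constant $C'$ independent of $T$,

$$\frac1{C'}\,\mathbf 1\{N_k(h,u-\eta)\le T^a\}\le e^{F(\theta h)}\le\mathbf 1\{N_k(h,u)\le T^{a+\delta_1}\}+C'T^{-\beta-1}.$$

The same inequalities hold for $\bar h$. Choose $\varepsilon$ with $C_D\varepsilon\le\delta_1/2$, and recall that $\theta/\sqrt\rho\to0$. For large $T$, (21) gives

$$\mathbb P\big(N_k(h,u-\eta)\le T^a\big)\le T^{\delta_1}\Big[\mathbb P\big(N_k(\bar h,u)\le T^{a+\delta_1}\big)+T^{-\beta-1}\Big],\tag{22}$$

and also the inequality with $h$ and $\bar h$ exchanged.

*(4) Conclusion.* Choose $\delta_1$ small in terms of $\gamma,\delta,\beta$. Then choose $\eta$ so that step (1) applies with $\gamma_1=\gamma\pm\delta_1$, and then $\varepsilon$ as in step (3).

Use the exchanged form of (22) with $k=1$, $u=-\eta$ and $a=1-\gamma-\delta_1$. Together with (19), it gives

$$\mathbb P\big(N_1(h,-\eta)\le T^{1-\gamma}\big)\ge T^{-\beta\gamma-(\beta+2)\delta_1}-T^{-\beta-1}.$$

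Use (22) with $u=2\eta$ and $a=1-\gamma$. Together with (20), it gives

$$\mathbb P\big(N_k(h,\eta)\le T^{1-\gamma}\big)\le T^{-\beta\gamma+(\beta+2)\delta_1}+T^{\delta_1-\beta-1}.$$

A union bound over $k$ finishes the proof. ∎

### A.3 Proof of the Lemma in Section 5.2

**Proof of Lemma 5.4.** The likelihood is a product over $m$ of factors that depend on $A$ only through $A_m$. The $a_j$ lie in distinct rows and have independent priors. So, given $\mathcal H$, they are independent, with densities proportional to $e^{\ell_j}$ on $[-2,2]$. Here $\ell_j$ is the log-likelihood of row $m=m(j)$ as a function of that entry.

In both models $\ell_j$ is concave, and $|\ell_j''|\le C\sum_t(X_{j1}^t)^2\le Cn_j$. At the true value, $\ell_j'(a_j)=\sum_tX_{j1}^t\zeta_t$, where

$$\zeta_t=\begin{cases}B_m^{t+1}(\Sigma^{-1}\epsilon_m^{t+1})_1&\text{(logistic-normal)},\\ X_{m1}^{t+1}-\mathbb E[X_{m1}^{t+1}\mid X^t,A]&\text{(multinomial)}.\end{cases}$$

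Put $\kappa_j=\sqrt{(1+n_j)\log T}$. By Lemma 5.3 and a union bound, whp $|\ell_j'(a_j)|\le C\kappa_j$ for all $j\in J$.

Let $a^\circ$ maximize $\ell_j$ on $[-2,2]$. Concavity gives $|\ell_j'(a^\circ)|\le|\ell_j'(a_j)|$, including when $a^\circ$ is an endpoint. By Taylor's theorem, $\ell_j\ge\ell_j(a^\circ)-C$ on a subinterval of $[-2,2]$ of length $1/\kappa_j$. The density integrates to one, so $p_j\le e^C\kappa_j$. ∎

### A.4 Proof of Lemmas in Section 5.3

**Proof of Lemma 5.5.** Condition on $A$. Put $p_{jj}=q$ and $p_{jj'}=q^2$ for $j\ne j'$. Then

$$\sum_tB_m^{t+1}X_j^tX_{j'}^{t\top}=q\,p_{jj'}\sum_tZ_j^tZ_{j'}^{t\top}+\Xi_{mjj'},$$

where

$$\Xi_{mjj'}=\sum_t(B_m^{t+1}-q)B_j^tB_{j'}^tZ_j^tZ_{j'}^{t\top}+q\sum_t(B_j^tB_{j'}^t-p_{jj'})Z_j^tZ_{j'}^{t\top}.$$

Apply Lemma 5.3 with $x_t=Z_j^t$ to each column of each of these two sums. For the first sum, condition on all noise and event indicators up to time $t$. For the second, condition on the noise up to time $t$ and the event indicators up to time $t-1$, which together determine $Z^t$. In both cases the multipliers are conditionally centered and bounded by $1$.

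The first filtration also applies to the rows of $W_{mj}$, with multipliers $B_m^{t+1}B_j^t\epsilon_{mk}^{t+1}$. A union bound shows that whp, for all $m,j,j'$,

$$\|(H_j+I)^{-1/2}\Xi_{mjj'}\|_F+\|W_{mj}(H_j+I)^{-1/2}\|_F\le C\sqrt{\log T}.$$

Since $U_j\succeq H_j+I$, this gives (8). Since $U_{j'}\succeq\tau I$, it also gives

$$\|U_j^{-1/2}\Xi_{mjj'}U_{j'}^{-1/2}\|\le C\sqrt{\frac{\log T}\tau}.\tag{23}$$

The case $j=j'$ is (9). Finally,

$$\mathcal E_m(\Delta)=q^3\sum_t\Big|\sum_j\Delta_jZ_j^t\Big|^2+q^2(1-q)\sum_j\|\Delta_jH_j^{1/2}\|_F^2+\sum_{j,j'}\operatorname{tr}(\Delta_j\Xi_{mjj'}\Delta_{j'}^\top).$$

Dropping the first term and bounding the last by (23) gives (10). ∎

**Proof of Lemma 5.6.** Fix an integer $N>2/\delta$, and let $\gamma_i=i/(pN)$ for $0\le i<N$. Assign each node $j$ to the largest $i$ with $\omega_j\le T^{1-\gamma_i}$. Such an $i$ exists because $\omega_j\le T$.

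A node assigned to $i$ contributes at most $T^{-1+p\gamma_i+1/N}$ to the sum. Whp at most $MT^{-\min(\beta\gamma_i,1)+1/N}$ nodes are assigned to $i$. This is trivial for $i=0$ and follows from Theorem 1(b) for $i\ge1$.

Let $\alpha=\min(\beta/p,1)$. Since $p\gamma_i\le1$,

$$\min(\beta\gamma_i,1)+1-p\gamma_i\ge p\gamma_i\alpha+1-p\gamma_i\ge\alpha.$$

So whp the sum is at most $NMT^{-\alpha+2/N}$, which is at most $MT^{-\alpha+\delta}$ for large $T$. ∎
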